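# Minimax Limits of Random Matrix-Step-Sizes in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix-step-sizes are used to protect local gradients in decentralized learning, and the known guarantees require a number of iterations proportional to their variance. We determine how much of this cost is necessary. Each of $K\ge2$ agents may evaluate $N$ protected gradients in dimension $L\ge4$, with unrestricted communication and computation. Consider Gaussian matrices with noise-to-signal ratio $\Omega\ge K$, exact gradients, and smooth strongly convex local risks with bounded minimizers and a fixed condition number of at least two. For $N\ge KL$, the minimax mean-square deviation is
$$\min\{\Omega/(KN),\ \sqrt{L/N}\},$$
up to a factor that grows more slowly than every power of $K$ and does not depend on $L$, $N$ or $\Omega$. Thus the cost of the variance saturates, and the saturated rate has no polynomial speed-up in the number of agents. The key step recovers a gradient to relative accuracy $\varepsilon$ from $O(L/\varepsilon^4)$ noisy gradient norms, which is optimal. We also bound the effect of gradient noise, and show that for merely convex risks the known leading dependence on the variance cannot be improved.

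## 1 Introduction

Agents that learn a common model exchange quantities computed from their gradients, and these can expose local data. One defense multiplies every gradient by a private random matrix. The paper *Dual Privacy Protection in Decentralized Learning*, cited below as DPP, builds the algorithms DSG-RMS and EDSG-RMS on this idea. Its Theorems 1 and 2 compensate for a large variance with a small step parameter, so the number of iterations grows in proportion to the variance. Its Remark 5 describes the resulting trade-off as inherent.

We ask whether every algorithm that uses the same protected gradients must pay this cost. For strongly convex risks with exact gradients, the answer is no. A random matrix obscures the direction of a gradient but leaves its length measurable, and lengths measured along a suitable path reveal the direction. Our contributions are as follows.

- For a smooth strongly convex risk of fixed condition number, we recover a gradient from $O(L/\varepsilon^4)$ protected exact gradients, whatever the variance. The minimizer need not be known. The bound is optimal for zero-mean Gaussian matrices (Theorem 1).
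- For Gaussian matrices and the class described in the abstract, we obtain the minimax rate, sharp in $L$, $N$ and $\Omega$. A second lower bound shows that averaging over agents cannot improve the variance-free term by any power of $K$ (Theorem 2).
- We identify two limits of this improvement. Gradient noise creates an error floor in the variance-free regime (Theorem 2). Without strong convexity, the leading term in DPP's bound is optimal (Theorem 3).

## 2 RELATED WORKS

Random step-sizes were used for decentralized privacy by Wang & Poor (2022), and randomized algorithm parameters by Gao et al. (2022). These methods, like those of DPP, use the randomized gradient linearly. Our algorithm uses only its norm.

Boulmezaoud et al. (2018) proved that a $C^2$ convex function that is bounded below is determined, up to a constant, by its gradient norm. Pérez-Aros et al. (2021) removed the smoothness assumption, and Daniilidis & Drusvyatskiy (2023) proved stability under uniform perturbations. These results concern slopes known on an entire region. We obtain the optimal number of noisy point queries for recovering a gradient. Our starting point is De Giorgi's energy identity for gradient flows (Ambrosio et al., 2008). Boulmezaoud et al. give a related variational principle.

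The rate $\sqrt{L/N}$ resembles the rates for noisy function values in Shamir (2013), but we observe no function values, and our path objective is nonconvex. To minimize it we use spherical gradient estimates (Flaxman et al., 2005; Shamir, 2017) and the online-to-nonconvex conversion of Cutkosky et al. (2023). Kornowski & Shamir (2024) combined these tools to find stationary points. We also use a drift argument in the style of Hajek (1982).

Our lower bounds use Assouad's method (Tsybakov, 2009) and moment matching (Lepski et al., 1999). The new ingredients are a descent direction valid throughout a neighborhood of a path, and a family of risks whose squared gradient norms are almost linear in a parameter on which the gradients depend nonpolynomially.

## 3 BACKGROUND AND MOTIVATION

The network seeks a minimizer $w^*$ of
$$J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad w\in\mathbb R^L.\tag{1}$$

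### 3.1 ALGORITHMS BASED ON PROTECTED GRADIENTS

A *query* by agent $k$ at $x$ returns the protected gradient
$$Z=M\,\widehat{\nabla J}_k(x),\qquad M=\mu I_L+\sigma\Xi,\tag{2}$$
where $\Xi$ is a fresh matrix with independent entries of mean zero and variance one. Put
$$\Omega=L\sigma^2/\mu^2.$$
This is $\sigma_\mu^2/\mu^2$ in the notation of DPP's Assumption 3. We allow $\mu=0$, in which case $\Omega=\infty$.

An *$N$-query algorithm* accesses the risks only through (2), at most $N$ times per agent, and outputs a point $\widehat w$. It may be adaptive and randomized, and it knows the parameters in the assumptions below. Running DSG-RMS or EDSG-RMS for $N$ iterations gives such an algorithm.

### 3.2 WHAT PROTECTED GRADIENTS REVEAL

#### 3.2.1 THE LENGTH

Suppose the entries of $\Xi$ have fourth moments at most $3$. For a fixed vector $g$, the variables $z_i=(\Xi g)_i$ are independent, with variance $\|g\|^2$ and $\operatorname{Var}(z_i^2)\le2\|g\|^4$. Hence $\operatorname{Var}\|Mg\|^2\le(8\mu^2\sigma^2+4L\sigma^4)\|g\|^4$. The *reading* $Y=\|Mg\|^2/(\mu^2+L\sigma^2)$ therefore satisfies
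$$\mathbb EY=\|g\|^2,\qquad\operatorname{Var}Y\le4\|g\|^4/L.\tag{3}$$
Neither bound involves $\sigma$.

#### 3.2.2 THE DIRECTION

Making each local gradient norm small does not solve (1), since the local minimizers differ. We need the gradients themselves. For a risk $f$ and a path $x:[0,T]\to\mathbb R^L$, define
$$\mathcal E(x)=\frac12\int_0^T\big(\|\dot x\|^2+\|\nabla f(x)\|^2\big)dt,\qquad R(x)^2=\int_0^T\|\dot x+\nabla f(x)\|^2dt.$$
Expanding the square gives
$$\mathcal E(x)=\tfrac12R(x)^2+f(x(0))-f(x(T)).\tag{4}$$
The energy $\mathcal E$ involves only gradient norms. When $R(x)$ is small, its derivative with respect to the starting point is close to $\nabla f(x(0))$.

## 4 PROPOSED METHODS

Throughout, $\kappa=\delta/\nu$ is the ratio of the smoothness and strong convexity constants. The symbols $c,C$ denote positive absolute constants, and $C_\kappa$ denotes a constant bounded by a polynomial in $\kappa$. Their values may change between occurrences.

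### 4.1 PROPOSED ALGORITHM

We first describe a routine that estimates $\nabla f(w)$. Rescale so that $\delta=1$ and $w$ is within distance one of the minimizer, and round $\kappa$ up to an integer.

**Schedule.** Fix an integer $I\ge0$ and put $\ell=100\kappa$. Stages are run in the order $b=I,\dots,0$. Stage $b$ has $\ell^3(b+1)$ blocks, each of radius $2^{b-I}$. List the radii of all blocks as $\rho_1\ge\dots\ge\rho_Q$, and set
$$T=(Q+1)\ell\le2\ell^4(I+1)^2,\qquad n(\rho)=\big\lceil(3\ell C_\star)^2L\rho^{-2}(\rho^{-1}+T^4)^2\big\rceil,\tag{5}$$
where $C_\star$ is the constant of Lemma 1 in the Appendix.

Let $\mathcal H=H^1([0,T];\mathbb R^L)$, with $\|\xi\|_{\mathcal H}^2=\|\xi\|_2^2+\|\dot\xi\|_2^2$. Let $S_j$ be the subspace of paths that vanish at $0$ and are constant on $[j\ell,T]$. Put $\omega(t)=1/(1+t)$.

**Probe.** To probe a path $y$ at radius $r$, draw $t$ with density $q=\omega^2/\int_0^T\omega^2$ and $u$ uniformly from the unit sphere. Take readings $Y_\pm$ at $y(t)\pm r\omega(t)u$, and return the linear functional
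$$\mathcal G[\xi]=\int_0^T\langle\dot y,\dot\xi\rangle+\frac{\langle D,\xi(t)\rangle}{q(t)},\qquad D=\frac{L(Y_+-Y_-)}{4r\omega(t)}\,u.\tag{6}$$

**Blocks.** The initial path is constant at $w$. Block $j$ sets $\rho=\rho_j$, $n=n(\rho)$ and $\xi_1=0$, and takes the current path as $x_0$. For $i=1,\dots,n$, with independent $\theta_i$ uniform on $[0,1]$, it performs
$$\begin{cases}
x_i=x_{i-1}+\frac\rho n\xi_i,\quad y_i=x_{i-1}+\theta_i\frac\rho n\xi_i,&\text{(path update)}\\
\mathcal G_i=\text{a probe of }y_i\text{ at radius }\rho/\ell,&\text{(measurement)}\\
\xi_{i+1}=\Pi\big(\xi_i-g_i/(\sum_{h\le i}\|g_h\|_{\mathcal H}^2)^{1/2}\big).&\text{(direction update)}
\end{cases}\tag{7}$$
Here $g_i\in S_j$ represents $\mathcal G_i$ on $S_j$, $\Pi$ projects onto the unit ball of $S_j$, and $0/0=0$. The block returns $x_n$.

**Read-out.** Average $n(2^{-I})$ probes of the final path at radius $2^{-I}/\ell$, obtaining $\overline{\mathcal G}$. With $\zeta(t)=\max\{1-t,0\}$, output the vector $\widehat g$ defined by $\langle\widehat g,v\rangle=\overline{\mathcal G}[\zeta v]$ for all $v\in\mathbb R^L$.

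The network runs projected gradient descent on (1), using the average of the agents' recovered gradients. Appendix B.1 gives the accuracy schedule. The routine itself needs no communication.

### 4.2 CONVERGENCE AND OPTIMALITY ANALYSIS

**Assumption 1** (*Network*) The network is connected, $K\ge2$ and $L\ge4$. Averages are computed exactly, for example over a spanning tree.

**Assumption 2** (*Risks*) Each $J_k$ is $\delta$-smooth and $\nu$-strongly convex, and its minimizer has norm at most $B$. We take $\kappa\ge2$.

**Assumption 3** (*Gradient noise*) The noise $\widehat{\nabla J}_k(x)-\nabla J_k(x)$ is drawn afresh at each query, independently of $M$. Its law may depend on $x$. It has mean zero, and its norm has fourth moment at most $(s\delta B)^4$, where $0\le s\le1$. Exact gradients correspond to $s=0$, where we set $s\log^2(e/s)=0$.

**Assumption 4** (*Random matrix-step-sizes*) Model (2) holds with $\sigma>0$ and $\mu\ge0$. The entries of $\Xi$ have fourth moments at most $3$. For all minimax lower bounds they are standard Gaussian.

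**Theorem 1** (**Gradient recovery**) Let $L\ge4$ and let Assumptions 3 and 4 hold. Let $f$ be $\delta$-smooth and $\nu$-strongly convex, with an unknown minimizer within distance $B$ of a given point $w$.

- If $0<\varepsilon\le1$ and $\varepsilon\ge C_\kappa\sqrt L\,s\log^2(e/s)$, then the routine, with a suitable $I$, uses at most $C_\kappa L/\varepsilon^4$ queries and achieves
$$\mathbb E\|\widehat g-\nabla f(w)\|^2\le(\varepsilon\delta B)^2.\tag{8}$$
- If $\mu=0$, $\kappa\ge2$ and $\varepsilon\le c$, every algorithm that achieves (8) on this class needs $cL/\varepsilon^4$ queries, even when $s=0$.

*Proof:* See Appendices A and B.3.

Let $\mathcal R_N$ be the infimum, over $N$-query algorithms, of the worst-case value of $\mathbb E\|\widehat w-w^*\|^2/B^2$ over the risks and noises allowed by Assumptions 2 and 3.

**Theorem 2** (**Strongly convex case**) Under Assumptions 1–4 with $\Omega\ge K$, the following hold.

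- For every $N\ge1$,
$$\mathcal R_N\le C_\kappa\min\Big\{1,\ \frac\Omega{KN},\ \sqrt{\frac LN}+Ls^2\log^4\frac es\Big\},\tag{9}$$
$$\mathcal R_N\ge c\min\Big\{1,\ \frac\Omega{KN},\ \sqrt{\frac L{KN}}+s^2\Big\}.\tag{10}$$
- For every integer $p\ge1$ there is $c_p>0$, depending only on $p$, such that for $N\ge KL$,
$$\mathcal R_N\ge c_p\min\Big\{\frac\Omega{KN},\ K^{-1/(2p)}\sqrt{\frac LN}\Big\}.\tag{11}$$

*Proof:* See Appendix B.

**Remark 1** (*Saturation and speed-up*) With exact gradients, $C_\kappa L/\varepsilon^4$ queries per agent give root-mean-square error $\varepsilon B$ for every variance. The two rates in (9) cross at $N=\Omega^2/(K^2L)$. Beyond this point we recover the rate that DPP's bounds give for large $N$, up to a logarithm. Although the agents' measurement errors are independent, (11) rules out improving $\sqrt{L/N}$ by any fixed power of $K$.

**Remark 2** (*Gradient noise*) If $s$ is a positive constant, (9) and (10) give the order $\min\{1,\Omega/(KN)\}$. Saturation thus needs accurate gradients. For small $s>0$, our two noise terms differ by a factor $L\log^4(e/s)$.

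**Remark 3** (*Privacy*) In the setting of Theorem 1, no variance hides a gradient from a party that chooses the query points. Such a party is stronger than DPP's passive adversaries. Our algorithm reconstructs local gradients, and we claim no privacy guarantee for it.

**Theorem 3** (**Convex case**) Let Assumptions 1 and 4 hold, with exact gradients. For every $N$-query algorithm there are convex $\delta$-smooth risks and a minimizer $w^*$ of $J$, with $\|w^*\|\le B$ and $\|\nabla J_k(w^*)\|\le\delta B$ for all $k$, such that
$$\mathbb EJ(\widehat w)-J(w^*)\ge c\,\delta B^2\min\{1,\sqrt{\Omega/(KN)}\}.\tag{12}$$
As in DPP, the individual risks need not have minimizers.

*Proof:* See Appendix C, which uses a standard hypercube construction.

With zero initialization and $\gamma\mu\delta=\sqrt{K/(\Omega N)}$, DPP's bound (14) is at most $10\delta B^2\sqrt{\Omega/(KN)}+O(1/N)$ on this class as $N\to\infty$. Its leading term is therefore optimal.

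### 4.3 OTHER CHOICES OF MATRIX-STEP-SIZE

The routine uses the matrix only through (3). Suppose instead that $\mathbb EM^{\mathsf T}M=\theta^2I_L$ and $\mathbb E\|Mg\|^4\le\beta\theta^4\|g\|^4$ for all $g$. With exact gradients, the average of $\lceil\beta L\rceil$ values of $\|Mg\|^2/\theta^2$ satisfies (3). Thus $C_\kappa\beta L^2/\varepsilon^4$ queries suffice for (8), even if the entries are sparse or dependent.

## 5 VERIFICATION ON A QUADRATIC EXAMPLE

The dependence on $\Omega$ in DPP is a property of its algorithms as well as of its bounds. Take $J_k(w)=\frac\delta2\|w-w^*\|^2$ with $\|w^*\|=B$, exact gradients and zero initialization.

In both DSG-RMS and EDSG-RMS, only the local update changes the network average $\overline w_n$. Put $\alpha=\gamma\mu\delta$. Conditionally on the past, the mean of $\|\overline w_n-w^*\|^2$ is
$$(1-\alpha)^2\|\overline w_{n-1}-w^*\|^2+\frac{\alpha^2\Omega}{K^2}\sum_k\|w_k(n-1)-w^*\|^2\ \ge\ \frac{\|\overline w_{n-1}-w^*\|^2}{1+K/\Omega},$$
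by Jensen's inequality and minimization over $\alpha$. Hence, for every protection parameter $\tau$ and every schedule $\gamma(n)$,
$$\mathbb E\|\overline w_N-w^*\|^2\ge e^{-KN/\Omega}B^2.$$
At $N=\lfloor\Omega/K\rfloor$, both algorithms still have error at least $B^2/e$. By (9), the same budget permits error $O(B^2\sqrt{KL/\Omega})$, which tends to zero as the variance grows.

## 6 CONCLUSION

For strongly convex risks and exact gradients, the cost of a random matrix-step-size saturates as its variance grows. For Gaussian matrices, our bounds are sharp in the dimension, the number of queries and the variance. When $N\ge KL$, they leave only a subpolynomial factor in the number of agents. We have not determined that factor, the best dependence on $\kappa$, or the dimension dependence of the noise floor. Our constants are large, and the results count queries rather than arithmetic operations.

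## PROOF OF THEOREM 1

### A.1 THE SMOOTHED ENERGY

Use the normalization of Section 4.1, and assume for now that
$$\sqrt L\,s\le\frac{2^{-I}}{\ell(1+T)}.\tag{S1}$$
Write $e_x=\dot x+\nabla f(x)$, so that $R(x)=\|e_x\|_2$. Since $T\ge1$ and $\nabla f$ is 1-Lipschitz,
$$\sup_t\|\xi(t)\|\le\sqrt2\|\xi\|_{\mathcal H},\qquad\|e_x-e_y\|_2\le\sqrt2\|x-y\|_{\mathcal H}.\tag{S2}$$
For $j\le Q$, paths $x\in w+S_j$ and $\xi\in S_j$ are constant on $[T-\ell,T]$. Thus
$$\|\nabla f(x(T))\|\le R(x)/\sqrt\ell,\qquad\|\xi(T)\|\le\|\xi\|_{\mathcal H}/\sqrt\ell.\tag{S3}$$

Let $v$ be uniform in the unit ball, and define $\mathcal E_r(y)=\mathbb E\,\mathcal E(y+r\omega v)$. The perturbation $r\omega v$ has $\mathcal H$-norm at most $\sqrt{4/3}\,r$, so it changes $R$ by at most $2r$.

Put $V=\|\nabla f\|^2$ and $V_a(x)=\mathbb EV(x+av)$. The divergence theorem gives $\nabla V_a(x)=\frac La\mathbb E[V(x+au)u]$, with $u$ uniform on the sphere. Hence $\mathcal E_r$ is continuously differentiable, and
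$$\mathcal E_r'(y)[\xi]=\int_0^T\Big(\langle\dot y,\dot\xi\rangle+\tfrac12\langle\nabla V_{r\omega(t)}(y),\xi\rangle\Big)dt.$$

**Lemma 1** (*Probes*) Let $2^{-I}\le\rho\le1$, $r=\rho/\ell$ and $0\le R\le3T$. Suppose $y(0)=w$ and $R(y)\le R+2\rho$. In the dual norm of $\mathcal H$, a probe of $y$ at radius $r$ satisfies $\|\mathbb E\mathcal G-\mathcal E_r'(y)\|\le r$ and
$$(\mathbb E\|\mathcal G\|^2)^{1/2}\le C_\star\frac{\sqrt L}\rho\big(1+T^4(R+\rho)\big)\le\sqrt{n(\rho)}\,\frac{R+2\rho}{3\ell},\tag{S4}$$
where $C_\star$ is polynomial in $\kappa$.

*Proof.* Condition on $t$. Put $a=r\omega(t)$, $\Gamma=\|\nabla f(y(t))\|+a$ and $V_\pm=V(y(t)\pm au)$. By (S1), $Ls^2\le a^2\le\Gamma^2$.

By (3), $\mathbb E[Y_\pm\mid u]-V_\pm\in[0,s^2]$. Therefore $\mathbb ED$ is within $Ls^2/(4a)\le a$ of $\frac12\nabla V_a(y(t))$. Since $\|\omega\|_2\le1$, the bias bound follows.

Also by (3),
$$\mathbb E(Y_\pm-V_\pm)^2\le C(\Gamma^4/L+\Gamma^2s^2+s^4)\le C\Gamma^4/L.$$
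The function $u\mapsto V_+-V_-$ is odd and $4\Gamma a$-Lipschitz. The Poincaré inequality on the sphere bounds its second moment by $16\Gamma^2a^2/(L-1)$. Thus $\mathbb E[\|D\|^2\mid t]\le CL\Gamma^4/a^2$. Using (S2) and $q\ge\omega^2$,
$$\mathbb E\|\mathcal G\|^2\le2\|\dot y\|_2^2+\frac{CL}{r^2}\int_0^T(1+t)^4\Gamma(t)^4dt.$$

Let $w^o$ minimize $f$. Strong convexity gives $\frac d{dt}\|y-w^o\|\le-\|y-w^o\|/\kappa+\|e_y\|$ almost everywhere. Hence
$$\|\nabla f(y(t))\|\le\|y(t)-w^o\|\le e^{-t/\kappa}+\sqrt\kappa\,R(y).$$
The integral is therefore at most $C_\kappa(1+T^5(R+\rho)^4)$, and $\|\dot y\|_2\le C_\kappa(1+\sqrt T(R+\rho))$. Since $R+\rho\le4T$, the first inequality in (S4) follows. The second follows from (5). ∎

### A.2 PROGRESS IN ONE BLOCK

The Hessian of $f$ may vary abruptly, so we need one direction that works at all nearby paths. Enlarging $S_{j-1}$ to $S_j$ lets us find it while keeping the unknown terminal term in (4) small.

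**Lemma 2** (*Common descent direction*) Let $1\le j\le Q$, $x\in w+S_{j-1}$ and $R=R(x)>0$. There is a unit vector $\xi\in S_j$ such that, for all $y\in\mathcal H$ and $h>0$,
$$\mathcal E(y+h\xi)-\mathcal E(y)\le h\big(-20R/\ell+3\|y-x\|_{\mathcal H}\big)+h^2.\tag{S5}$$

*Proof.* Put $t_0=(j-1)\ell$. After $t_0$, the residual $e_x$ equals the constant $g=\nabla f(x(T))$. Solve $\dot\psi+\psi=e_x$ on $[0,t_0]$ with $\psi(0)=0$. Extend it by
$$\psi(t_0+t)=g+\frac{e^{\ell-t}-1}{e^\ell-1}\big(\psi(t_0)-g\big)\qquad(0\le t\le\ell),$$
and by $g$ thereafter. Then $\psi\in S_j$ and $e_x=\dot\psi+\psi+z$. Here $z=(\psi(t_0)-g)/(e^\ell-1)$ on $(t_0,t_0+\ell)$, and $z=0$ elsewhere.

Cauchy–Schwarz gives $\|\psi(t_0)\|\le R/\sqrt2$, and (S3) gives $\|g\|\le R/10$. Hence $\|z\|_2\le R/\ell$, and so $\|\psi\|_{\mathcal H}\ge R/2$. Take $\xi=-\psi/\|\psi\|_{\mathcal H}$.

Write $\nabla f(y+h\xi)-\nabla f(y)=h\Delta$. Pointwise, smoothness and strong convexity give
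$$\|\Delta\|\le\|\xi\|,\qquad\langle\Delta,\xi\rangle\ge\max\{\|\Delta\|^2,\|\xi\|^2/\kappa\}.$$
With $L^2$ inner products, $\langle\xi,\dot\xi\rangle=\frac12\|\xi(T)\|^2\ge0$, and thus
$$\langle\dot\xi+\xi,\dot\xi+\Delta\rangle\ge\tfrac12\|\dot\xi\|_2^2-\tfrac12\|\Delta\|_2^2+\langle\xi,\Delta\rangle\ge\frac1{2\kappa}.$$
Since $\|\dot\xi+\Delta\|_2\le\sqrt2$, (S2) yields
$$\langle e_y,\dot\xi+\Delta\rangle\le-25R/\ell+\sqrt2R/\ell+2\|y-x\|_{\mathcal H}.$$
By convexity, (S2) and (S3), the term $-f(y(T))$ increases by at most $h(R/\ell+\|y-x\|_{\mathcal H})$. Substituting $e_{y+h\xi}=e_y+h(\dot\xi+\Delta)$ into (4) proves (S5). ∎

Let $R_j$ be the value of $R$ after block $j$. That block moves the path by at most $\rho_j$. Therefore $|R_j-R_{j-1}|\le2\rho_j$, $R_0\le\sqrt T$ and $R_j\le3T$.

**Lemma 3** (*Drift*) If $R_{j-1}\ge\ell\rho_j$, the conditional mean of $R_j-R_{j-1}$ given the earlier blocks is at most $-8\rho_j/\ell$.

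*Proof.* Condition on the earlier blocks. Write $\rho=\rho_j$, $r=\rho/\ell$, $R=R_{j-1}$ and $R'=R_j$. Let $\xi$ be given by Lemma 2 at $x_0$. Averaging (S5) over the perturbation and letting $h\downarrow0$ gives
$$\mathcal E_r'(y_i)[\xi]\le-20R/\ell+3(\rho+2r).$$

Put $H_i=(\sum_{h\le i}\|g_h\|_{\mathcal H}^2)^{1/2}$. Telescoping the projected gradient inequality on a set of diameter two gives
$$\sum_i\mathcal G_i[\xi_i-\xi]\le2H_n+\sum_i\frac{\|g_i\|_{\mathcal H}^2}{2H_i}\le3H_n.$$
Because $\theta_i$ is uniform, $\mathbb E[\mathcal E_r(x_i)-\mathcal E_r(x_{i-1})]=\frac\rho n\mathbb E\,\mathcal E_r'(y_i)[\xi_i]$. Sum over $i$ and apply Lemma 1:
$$\begin{aligned}\mathbb E[\mathcal E_r(x_n)-\mathcal E_r(x_0)]&\le\rho\Big(-\frac{20R}\ell+3(\rho+2r)+2r+\frac{R+2\rho}\ell\Big)\\&\le-\frac{19\rho R}\ell+4\rho^2.\end{aligned}\tag{S6}$$

Now apply (4) to $x_n+r\omega v$ and $x_0+r\omega v$. Their starting points agree. By (S3), their terminal terms differ by at most $\frac\rho{\sqrt\ell}(\frac{R+\rho}{\sqrt\ell}+r)$. Removing the perturbation from the two terms $\frac12R(\cdot)^2$ costs at most $2rR'+2rR+2r^2$. Consequently,
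$$\tfrac12(R'^2-R^2)\le\mathcal E_r(x_n)-\mathcal E_r(x_0)+5\rho R/\ell+\rho^2.$$
Since $R'-R\le(R'^2-R^2)/(2R)$, (S6) gives
$$\mathbb E(R'-R)\le-14\rho/\ell+5\rho^2/R\le-8\rho/\ell.\qquad∎$$

### A.3 PROOF OF THE UPPER BOUND

Let $X_i$ be $R_i$ minus its conditional mean given the earlier blocks. Put
$$\Sigma_j=\sum_{i=j}^Q(X_i-8\rho_i/\ell),\qquad\lambda_j=\frac2{\ell\rho_j}.$$
Each $X_i$ has conditional range at most $4\rho_i$, and the radii are nonincreasing. Hoeffding's lemma gives
$$\mathbb Ee^{\lambda_j\Sigma_j}\le\exp\Big(-\frac8{\ell^2}\sum_{i\ge j}\frac{\rho_i}{\rho_j}\Big).\tag{S7}$$
For a block in stage $b$, the exponent is at most $-4\ell b$, by counting the blocks of the next stage. For $j=1$ it is at most $-8\ell(I+1)$, while $\lambda_1\sqrt T\le3\ell(I+1)$.

If $j$ is the last index with $R_{j-1}<\ell\rho_j$, Lemma 3 gives $R_Q\le2\ell\rho_j+\Sigma_j$. If there is no such index, $R_Q\le\sqrt T+\Sigma_1$. Sum over these possibilities, using $\max\{z,0\}^2\le\lambda^{-2}e^{\lambda z}$:
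$$\mathbb ER_Q^2\le C\ell^54^{-I}\sum_{b\ge0}(b+1)4^be^{-4\ell b}+\ell^2e^{-5\ell(I+1)}\le C_\kappa4^{-I}.\tag{S8}$$

For the read-out, let $x$ be the final path, $r=2^{-I}/\ell$, and $u$ a unit vector. The variation $\zeta u$ has norm $\sqrt{4/3}$, equals $u$ at $0$, and vanishes at $T$. By (4) and (S2),
$$\big|\mathcal E_r'(x)[\zeta u]-\langle\nabla f(w),u\rangle\big|\le2(R_Q+2r)+r.$$
By Lemma 1, the probes add bias at most $2r$ and variance at most $(R_Q+2^{1-I})^2$. With (S8), this gives $\mathbb E\|\widehat g-\nabla f(w)\|^2\le C_\kappa4^{-I}$.

By (5), the number of queries is at most
$$2n(2^{-I})+2\sum_{b=0}^I\ell^3(b+1)\,n(2^{b-I})\le C_\kappa L4^I(4^I+T^8)\le C_\kappa L\,16^I.$$
Choose the least $I$ for which the error bound is at most $\varepsilon^2$. If $s>0$, the hypothesis gives $\varepsilon\ge s$, so $T\le C_\kappa\log^2(e/s)$. Hence (S1) holds once the constant in that hypothesis is large enough. ∎

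## PROOF OF THEOREM 2

### B.1 UPPER BOUND

Take $\delta=B=1$. Then $\|\nabla J(0)\|\le1$ and $\|w^*\|\le\kappa$. The output $0$ gives the first term of (9). Both methods below start at $0$ and project onto the ball of radius $\kappa$, which lies within distance $2\kappa$ of every local minimizer.

For $\mu>0$, the vector $\sum_kZ_k/(K\mu)$ is unbiased for $\nabla J$. Its second moment is at most $C_\kappa\Omega/K$, because $\Omega\ge K$. Projected stochastic gradient descent with steps $1/(\nu n)$ and second moment at most $G^2$ has mean-square error at most $4G^2/(\nu^2N)$ (Rakhlin et al., 2012, Lemma 1). This gives the second term.

For the third, run $\lceil\kappa\log(1/\varepsilon)\rceil$ gradient steps of size one. When $i$ further steps remain, each agent applies Theorem 1 with radius $2\kappa$ and accuracy $\varepsilon e^{i/(2\kappa)}\le1$. An exact step contracts distances by $1-1/\kappa$. By Minkowski's inequality, the final root-mean-square error is at most
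$$\kappa\varepsilon+2\kappa\varepsilon\sum_{i\ge0}e^{-i/(2\kappa)}\le C_\kappa\varepsilon.$$
The query counts form a geometric series with sum at most $C_\kappa L/\varepsilon^4$. Take $\varepsilon=C_\kappa\max\{(L/N)^{1/4},\sqrt L\,s\log^2(e/s)\}$, and output $0$ if this exceeds one. This proves (9).

### B.2 A FAMILY OF HARD RISKS

Choose units with $\delta=5/4$ and $B=1$. Number the coordinates $0,\dots,L-1$, and put $d=L-3$ and $m=\lfloor K/2\rfloor$.

**The profile.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Fix a smooth compactly supported $\varphi$ with $\varphi(z)=\frac12(z-1)^2$ on $[-1,3]$. For small $a$, solve
$$\partial_\vartheta G_a+\tfrac12(\partial_zG_a)^2=a\chi(\vartheta)\varphi(z),\qquad G_a(0,z)=0,\qquad0\le\vartheta\le8.\tag{S9}$$

The characteristics satisfy $z''=a\chi\varphi'(z)$ and $z'(0)=0$. For $|a|\le a_0$ small enough, the map $z(0)\mapsto z(\vartheta)$ is $C^1$-close to the identity and equals it outside a fixed interval. It is thus a diffeomorphism, and the method of characteristics gives a solution that is smooth in $(\vartheta,z,a)$. This solution vanishes when $a=0$, when $\vartheta\le1$, and outside that interval. Its derivatives in $(\vartheta,z)$ through order two are therefore $O(|a|)$.

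For $a\ge0$, let $U''=a\chi U$, $U(0)=1$ and $U'(0)=0$. Since $U$ is nondecreasing, the characteristic reaching a point with $|z-1|\le2$ is $1+(z(0)-1)U$. Hence
$$\partial_zG_a=P(\vartheta,a)(z-1)\quad\text{for }|z-1|\le2,\qquad P=U'/U.\tag{S10}$$

The function $P_*(a)=P(6,a)$ is real analytic on $[0,\infty)$, vanishes at zero, and is positive elsewhere. The equation $P'=a\chi-P^2$ gives $P_*(a)\le\sqrt a$. No polynomial has these properties, so **$P_*$ is not a polynomial on $[0,a_0]$**.

**The risks.** Let $\eta>0$ satisfy $d\eta^2\le1/8$. Define
$$h_a(t,y)=\eta^2G_a\Big(8-\frac1{2t^2},\frac y{\eta t}\Big)\quad(t\ge\tfrac14),\qquad h_a=0\quad(t<\tfrac14).$$
For $\mathbf a\in[0,a_0]^d$, put $f_{\mathbf a}(x)=\frac12\|x\|^2+\sum_{i=1}^dh_{a_i}(x_0,x_i)$. By (S9),
$$2(t\partial_t+y\partial_y)h_a+(\partial_yh_a)^2=2a\eta^2\chi\varphi/t^2.$$
Consequently,
$$V_{\mathbf a}(x):=\|\nabla f_{\mathbf a}(x)\|^2=\|x\|^2+\eta^2\sum_ia_iW_i(x)+\Big(\sum_i\partial_th_{a_i}\Big)^2,\tag{S11}$$
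where $|W_i|\le C$, and $W_i$ is independent of $\mathbf a$ and vanishes for $x_0<1/4$.

The chain rule gives
$$|\partial_{yy}h_a|\le Ca,\qquad|\partial_yh_a|,|\partial_{ty}h_a|\le Ca\eta,\qquad|\partial_th_a|,|\partial_{tt}h_a|\le Ca\eta^2.$$
Thus $\|\nabla^2f_{\mathbf a}-I_L\|\le Ca_0(1+\sqrt d\,\eta+d\eta^2)$. Fix the absolute constant $a_0\le1$ so small that:

1. The Hessians have spectrum in $[3/4,5/4]$, $|\partial_th_a|\le\eta^2$ and $|\partial_yh_a|\le\eta/4$.
2. $|V_{\mathbf a}(x)-\|x\|^2|\le d\eta^2/4$.
3. Changing one $a_i$ changes $\nabla f_{\mathbf a}$ by at most $\eta$, and $V_{\mathbf a}$ by at most $\eta^2$.

Every $f_{\mathbf a}$ has minimizer $0$. These functions differ only on $x_0\ge1/4$, where $V_{\mathbf a}\ge(3/16)^2$.

Give agent $k\le m$ the risk $f_{\mathbf a_k}$, where $\mathbf a_k$ is row $k$ of an array $(a_{ki})$. Give the others the risk $\frac12\|x-\frac K{2(K-m)}\mathbf e_0\|^2$. Assumption 2 holds.

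The equation $\nabla J(w^*)=0$ implies $|w_0^*-\frac12|\le d\eta^2$ and $|w_i^*|\le\eta/4$. So (S10) applies at $w^*$. With $t=w_0^*$ and $\widetilde P_i=\frac1K\sum_{k\le m}P(8-\frac1{2t^2},a_{ki})$, it gives $w_i^*=\eta t\widetilde P_i/(t^2+\widetilde P_i)$. Hence, for $1\le i\le d$,
$$w_i^*=\eta F(\overline P_i)+O(d\eta^3),\qquad F(z)=\frac{2z}{1+4z},\qquad\overline P_i=\frac1K\sum_{k\le m}P_*(a_{ki}).\tag{S12}$$

**Reduction to testing.** Let $\Pi_\pm$ be two laws for one column of the array. Suppose that, for some threshold $z_*$ and gap $g>0$:

- Under $\Pi_\pm$, we have $\pm(\overline P_i-z_*)\ge g$ with probability at least $7/8$.
- For each $i$ and all fixed values of the other columns, the two laws of the algorithm's transcript have total variation distance at most $1/2$.

Draw independent uniform signs, and draw each column from the corresponding law. Comparing $\widehat w_i$ with $\eta F(z_*)$ gives the wrong sign with probability at least $1/4$. Also $F'\ge2/25$ on $[0,1]$. If $d\eta^2\le cg$, then (S12) gives $|\widehat w_i-w_i^*|\ge cg\eta$ with probability at least $1/8$. Therefore
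$$\mathcal R_N\ge cg^2d\eta^2.\tag{S13}$$

We check the total variation condition using Pinsker's inequality, the chain rule over queries, and
$$\mathrm{KL}\big(\mathcal N(\mu y,\sigma^2VI_L)\,\|\,\mathcal N(\mu y',\sigma^2V'I_L)\big)\le\frac{L\|y-y'\|^2}{2\Omega V'}+\frac{L(V-V')^2}{2VV'}.\tag{S14}$$
This applies because $My\sim\mathcal N(\mu y,\sigma^2\|y\|^2I_L)$.

### B.3 PROOF OF (10) AND OF THE LOWER BOUND IN THEOREM 1

Let $\Pi_+$ and $\Pi_-$ be point masses on the constant columns $a_0$ and $0$. The gap $g$ is then an absolute constant. With exact gradients, (S14) and property 3 bound the transcript divergence by $CKNL(\eta^2/\Omega+\eta^4)$. Take
$$\eta^2=c\min\{1/L,\ \Omega/(LKN),\ (LKN)^{-1/2}\}.$$
Then (S13) proves (10) for $s=0$.

For a single function, $\partial_if_{\mathbf a}(\mathbf e_0/2)=-2\eta P_*(a_i)$. The same tests, with $N$ queries and $\mu=0$, give mean-square error at least $c\min\{1,\sqrt{L/N}\}$ for this gradient. This proves the lower bound in Theorem 1.

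For $s>0$, choose measurably a unit vector $\mathbf n(x)$ that is supported on the last two coordinates and orthogonal to $x$. It is also orthogonal to $\nabla f_{\mathbf a}(x)$. On $x_0\ge1/4$, give the first $m$ agents the gradient noise
$$\pm\big(\|x\|^2+d\eta^2/2-V_{\mathbf a}(x)\big)^{1/2}\,\mathbf n(x),$$
with a fair sign. By property 2, its squared length lies in $[d\eta^2/4,d\eta^2]$.

The norm of the stochastic gradient is now independent of $\mathbf a$. For either sign, changing one $a_i$ changes that gradient by at most $2\eta$. By (S14) and convexity of divergence, the transcript divergence is at most $CKNL\eta^2/\Omega$. Taking $\eta^2=c\min\{s^2/L,\Omega/(LKN)\}$ gives $\mathcal R_N\ge c\min\{s^2,\Omega/(KN)\}$. Together with the exact-gradient bound, this proves (10).

### B.4 PROOF OF (11)

The functions $1,a,\dots,a^{p-1},P_*(a)$ are linearly independent on $[0,a_0]$. Some finitely supported signed measure therefore annihilates the first $p$ of them but not the last. Normalizing its positive and negative parts gives probability measures $\pi_\pm$ with equal moments through order $p-1$ and
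$$12g:=\int P_*\,d\pi_+-\int P_*\,d\pi_->0.$$
Here $g$ depends only on $p$.

For $K<8/g^2$, (11) follows from (10). Otherwise, Chebyshev's inequality shows that $\Pi_\pm=\pi_\pm^{\otimes m}$ satisfy the first testing condition, with $z_*$ midway between the two means of $\overline P_i$. Use exact gradients and set
$$\eta^2=c_p'\min\{\Omega/(LKN),\ K^{-1/(2p)}(LN)^{-1/2}\},\tag{S15}$$
with $c_p'$ small. Then $d\eta^2\le c_p'$. Fix $i$ and all other columns.

**Step 1: a simpler oracle.** Let $g_k^0(x)$ and $V_k^0(x)$ be agent $k$'s gradient and its squared norm when $a_{ki}=0$. Replace its answer at $x$ by a sample from
$$\mathcal N\big(\mu g_k^0,\ \sigma^2(V_k^0+a_{ki}\eta^2W_i)I_L\big).$$
The mean changes by at most $\mu\eta$. By (S11), the variance factor changes by at most $2d\eta^4$. Under either prior, (S14) bounds the divergence between the true and modified transcripts by
$$CKNL(\eta^2/\Omega+d^2\eta^8)\le Cc_p',\tag{S16}$$
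where we used $N\ge KL$. We now compare the two modified transcripts.

**Step 2: reduction to one agent.** Relative to the all-zero column, the transcript has likelihood ratio $\prod_k\Lambda_k(a_{ki})$, where $\Lambda_k$ is the product of the ratios for agent $k$'s answers. This remains true for adaptive queries, since the algorithm's choices contribute the same factors under every column.

Put $\Lambda_k^\pm=\int\Lambda_k\,d\pi_\pm$. Let $\mathbb E_k$ denote expectation when $a_{ki}=0$ and the other entries of the column are independent with law $\pi_+$. Then $\mathbb E_k\Lambda_k^\pm=1$, and the divergence between the two mixtures is
$$\sum_k\mathbb E_k\Big[\Lambda_k^+\log\frac{\Lambda_k^+}{\Lambda_k^-}\Big]\le\sum_k\mathbb E_k\frac{(\Lambda_k^+-\Lambda_k^-)^2}{\Lambda_k^-}.\tag{S17}$$

**Step 3: cancellation of low orders.** One answer contributes to $\Lambda_k(a)$ the factor
$$(1+u)^{-L/2}\exp\frac{uX}{2(1+u)},\qquad u=\frac{a\eta^2W_i(x)}{V_k^0(x)},$$
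where $X$ is conditionally $\chi_L^2$ under $\mathbb E_k$. The factor is one if $x_0<1/4$.

Let $\lambda=\eta^2\sqrt{LN}$, and allow complex $a$ with $|a|\le c_0/\lambda$. For a small absolute $c_0$, we have $|u|\le1/(10\sqrt{LN})$, so the factor is analytic in $a$. For $r\in\{4,-2\}$, the conditional mean of the $r$th power of its modulus is
$$\Big[|1+u|^{r}\Big(1-r\operatorname{Re}\frac u{1+u}\Big)\Big]^{-L/2}\le e^{CL|u|^2}\le e^{C/N},$$
because the first-order terms of the logarithm cancel. Agent $k$ makes at most $N$ queries. Hence $\mathbb E_k|\Lambda_k(a)|^r\le C$ throughout the disc.

By Cauchy's formula and Minkowski's inequality, the $j$th Taylor coefficient of $\Lambda_k$ has $L^4$ norm at most $C(\lambda/c_0)^j$. Terms of degree below $p$ cancel between $\pi_+$ and $\pi_-$. For $\lambda\le c_0/2$, it follows that
$$\big(\mathbb E_k|\Lambda_k^+-\Lambda_k^-|^4\big)^{1/4}\le C(\lambda/c_0)^p.$$
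Jensen's inequality gives $\mathbb E_k(\Lambda_k^-)^{-2}\le C$. By Cauchy–Schwarz and (S15), the right side of (S17) is at most
$$CK(\lambda/c_0)^{2p}\le C(c_p'/c_0)^{2p}.$$

For small $c_p'$, this bound, (S16), Pinsker's inequality and the triangle inequality give total variation at most $1/2$ between the true transcripts. Now (S13) and (S15) prove (11). ∎

## PROOF OF THEOREM 3

### C.1 RISKS WITH CONSTANT GRADIENT NORM

Take $\delta=B=1$, keep $d$ and $m$ as above, and put
$$\beta=\frac1{2\sqrt L},\qquad\eta=\min\Big\{\beta,\sqrt{\frac\Omega{16LKN}}\Big\}.$$
For $v\in\{\pm1\}^d$, define
$$J_k(x)=\begin{cases}\frac12x_0+\eta\sum_{i=1}^dv_ix_i,&k\le m,\\[2pt]-\frac m{2(K-m)}x_0+\frac12\operatorname{dist}(x,[-\beta,\beta]^L)^2,&k>m.\end{cases}$$
The average $J$ is separable. It has a minimizer with $w_i^*=-v_i(\beta+\eta m/(K-m))$ for $1\le i\le d$ and all other coordinates zero. This point satisfies $\|w^*\|\le1$ and $\|\nabla J_k(w^*)\|\le1$.

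### C.2 PROOF OF THEOREM 3

The first $m$ gradients have a constant norm that is at least $1/2$ and independent of $v$. By (S14), changing one sign gives transcript divergence at most $8KNL\eta^2/\Omega\le1/2$.

For uniform $v$, Pinsker's inequality shows that each event $v_i\widehat w_i\ge0$ has probability at least $1/4$. On that event, coordinate $i$ contributes at least $m\eta\beta/K\ge\eta\beta/3$ to the excess risk. The expected excess risk is therefore at least $d\eta\beta/12$, which proves (12). ∎
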